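# STOCHASTIC EQUICONTINUITY OF SIMULATED MOMENTS AND ANTICIPATING SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

UNIFORM LAWS OF LARGE NUMBERS for simulated paths underlie the estimation of dynamic models by simulation. One sequence of shocks is drawn, the model is run with these shocks at every parameter value, and the parameter is chosen to match moments. Newey (1991) reduced uniform convergence on a compact set to pointwise convergence and stochastic equicontinuity. Among his motivations were the geometrically ergodic models of Duffie and Singleton (1993), where pointwise convergence is readily checked. Stochastic equicontinuity is harder in these models, because a change in the parameter alters the entire path. This paper asks what it actually requires.

The answer involves all stationary solutions of the recursion, including those in which the state depends on future shocks. For a continuous recursion with a drift condition, every limit of a simulated moment along a convergent sequence of parameters is a moment of some stationary solution. The main result is a converse. Under a nondegeneracy condition on how the parameters enter, the largest and smallest such moments are attained, with probability one, in every set of parameters of positive measure. Thus, at almost every parameter value, stochastic equicontinuity holds if and only if all stationary solutions have the same moment. No single simulated path anticipates the shocks, but a search over parameters finds paths that do.

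For smooth autoregressions with additive shocks the condition reduces to the sign of one number, the growth rate $\Lambda$ of the Lipschitz constant of the iterated transition map. Suppose that the model is scalar and nonlinear with a free intercept and scale, or has free coefficients on enough regressors. Under regularity conditions, and at almost every parameter value, all bounded continuous moments are stochastically equicontinuous if and only if $\Lambda\le0$. If the model contracts far from the origin, a negative Lyapunov exponent suffices. In general it does not. An analytic, one-dependent, identified model with a negative exponent is given in which the simulated moment equation has roots far from the truth.

Earlier conditions are sufficient ones. They include contraction, as in Duffie and Singleton (1993) and Forneron (2023), and monotonicity, as in Santos (2010). The closest negative result I know is that of Gorodetski and Kleptsyn (2021), who find exceptional parameters for monotone families of random $2\times2$ matrix products. The upper bounds below adapt the semi-uniform ergodic theorems of Sturman and Stark (2000) and Cao (2006). The principle that anticipation requires instability is due to Ledrappier (1986) and Crauel (1993). The contributions here are the attainment theorem and the necessity of $\Lambda\le0$. Other borrowed arguments are credited where they are used.

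## 2. GENERIC UNIFORM CONVERGENCE OF SIMULATED MOMENTS

Let $e_t$, $t\in\mathbb Z$, be i.i.d. random vectors, and let $\Theta$ be a compact Euclidean rectangle with nonempty interior. The simulated state in $\mathbb R^d$ is

$$Y_t(\theta)=H(Y_{t-1}(\theta),e_t,\theta),\qquad Y_0(\theta)=y_0. \tag{2.1}$$

Write $\phi_t^\theta(y)$ for the state at time $t$ when the initial state is $y$, and let $z_t(\theta)=(Y_t(\theta),e_t)$. A *moment function* is a bounded continuous real function $q$ of finitely many consecutive $z_t$. The corresponding simulated moment is

$$\hat Q_n(\theta)=\frac1n\sum_{t=1}^n q(z_t(\theta),\dots,z_{t+\ell}(\theta)).$$

It is *stochastically equicontinuous at* $\theta_0$ if for all $\varepsilon,\eta>0$ there is $\delta>0$ with

$$\limsup_n\Pr\Big(\sup_{|\theta-\theta_0|<\delta}|\hat Q_n(\theta)-\hat Q_n(\theta_0)|>\varepsilon\Big)<\eta .$$

This is the condition of Newey (1991, Assumption 3), stated at one point. Throughout, norms are Euclidean and the measure on parameters is Lebesgue measure.

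**ASSUMPTION 1 (Continuity and Drift):** *$H$ is continuous, and $|H(y,e,\theta)|\le\rho|y|+b(e)$, where $0<\rho<1$ and $E[b(e_t)]<\infty$.*

Let $R_t=\sum_{j\ge0}\rho^jb(e_{t-j})$. At time $t$ the recursion maps $\{|y|\le R_{t-1}\}$ into $\{|y|\le R_t\}$.

A *stationary solution at* $\theta$ is a stationary process $(X_t,e_t)_{t\in\mathbb Z}$, on any probability space, whose shocks have the given i.i.d. law and which satisfies $X_t=H(X_{t-1},e_t,\theta)$. It is *causal* if $e_t$ is independent of $(X_s,e_s)_{s<t}$, and *anticipating* otherwise. Causal solutions correspond to invariant distributions of the Markov chain (2.1), so ergodicity of the chain concerns only them. Define

$$Q^+(\theta)=\max E[q],\qquad Q^-(\theta)=\min E[q],$$

where the extremes are over all stationary solutions at $\theta$. Lemma A.1 shows that they are attained.

**THEOREM 2.1:** *Suppose Assumption 1 holds. With probability one, whenever $n_j\to\infty$ and $\theta_j\to\theta_0$, every limit point of $\hat Q_{n_j}(\theta_j)$ lies in $[Q^-(\theta_0),Q^+(\theta_0)]$. Consequently $\hat Q_n$ is stochastically equicontinuous wherever $Q^+=Q^-$. If $Q^+=Q^-$ on $\Theta$, then $\hat Q_n$ converges to this function uniformly, almost surely.*

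All proofs are collected in the Appendix.

Contraction and monotonicity are two ways of obtaining $Q^+=Q^-$. Under contraction, all solutions driven by the same shocks coincide. If $d=1$ and $H$ is nondecreasing in $y$, the paths started from $\pm R_{-s}$ at time $-s$ converge, as $s\to\infty$, to two causal solutions that enclose every other solution. A unique invariant distribution forces these two to coincide.

A converse needs the parameter to affect the path, since uniformity is trivial when $H$ does not depend on $\theta$. Partition $\theta=(\beta,\gamma)$, where $\gamma$ may be absent. The next condition says that a path can reach any target, and that paths with different $\beta$ are not too closely tied together.

**ASSUMPTION 2 (Nondegeneracy):** *For almost every $\gamma$ and every $R<\infty$ there are an integer $r$, a constant $c>0$, a function $K$ with $\iint K(\beta,\tilde\beta)\,d\beta\,d\tilde\beta<\infty$, and events*

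$$\mathcal E_\varepsilon(\beta,a,w)\subset\{|\phi_r^{(\beta,\gamma)}(a)-w|\le\varepsilon\},$$

*jointly measurable in $(\beta,a,w,e_1,\dots,e_r)$, such that for $0<\varepsilon\le1$ and $|a|,|\tilde a|,|w|,|\tilde w|\le R$,*

$$\Pr(\mathcal E_\varepsilon(\beta,a,w))\ge c\,\varepsilon^d,\qquad 
\Pr(\mathcal E_\varepsilon(\beta,a,w)\cap \mathcal E_\varepsilon(\tilde\beta,\tilde a,\tilde w))\le K(\beta,\tilde\beta)\,\varepsilon^{2d}.$$

For instance, $K=C|\beta-\tilde\beta|^{-d}$ is integrable when $\beta$ has more than $d$ components. Primitive conditions are given in Section 3.

**THEOREM 2.2:** *Suppose Assumptions 1 and 2 hold, and let $q$ be a moment function.*

*(i) For each Borel set $A\subset\Theta$ of positive measure, with probability one there is $\theta\in A$ such that $\hat Q_n(\theta)\to Q^+(\theta)$.*

*(ii) There is a nonrandom null set $\mathcal N\subset\Theta$ such that, with probability one, for all $\theta_0\notin\mathcal N$,*

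$$\lim_{\delta\downarrow0}\liminf_n\sup_{|\theta-\theta_0|<\delta}\hat Q_n(\theta)
=\lim_{\delta\downarrow0}\limsup_n\sup_{|\theta-\theta_0|<\delta}\hat Q_n(\theta)=Q^+(\theta_0). \tag{2.2}$$

*The corresponding statements hold for infima and $Q^-$.*

*(iii) For $\theta_0\notin\mathcal N$, $\hat Q_n$ is stochastically equicontinuous at $\theta_0$ if and only if $Q^+(\theta_0)=Q^-(\theta_0)$. In particular, uniform convergence in probability to a nonrandom function implies $Q^+=Q^-$ almost everywhere.*

Thus $Q^+-Q^-$ is, almost everywhere, the exact asymptotic oscillation of the simulated moment. Part (i) is compatible with pointwise convergence because the parameter it finds depends on the shocks.

The idea of the proof is to condition on the shocks after some date. For almost every $\beta$ there is then a state $w(\beta)$ from which the future average of $q$ is maximal. The preceding shocks are independent of these targets, and by Assumption 2 they have a positive chance of placing the path exactly on its target for some $\beta$. No stability of the anticipating solutions is needed, nor any continuity of them in the parameter.

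## 3. UNIFORM LAWS FOR NONLINEAR AUTOREGRESSIONS

A more explicit condition is available for the model

$$Y_t=m(Y_{t-1},\gamma)+\xi_t,\qquad \xi_t=\alpha(\theta)+S(\theta)e_t. \tag{3.1}$$

Let $D$ denote differentiation with respect to the state.

**ASSUMPTION 3 (Smooth Autoregression):** *The functions $m$, $\alpha$, and $S$ are continuous, $S(\theta)$ has rank $d$, and $|m(y,\gamma)|\le\rho|y|+C$ with $0<\rho<1$. For each $\gamma$, $m$ is three times continuously differentiable in $y$, with bounded first and second derivatives. The density of $e_t$ is continuous, positive, and $O(|e|^{-c})$ for every $c$.*

Assumption 1 then holds. At each $\theta$ the chain is geometrically ergodic, by the drift criterion of Meyn and Tweedie (1993, Chapter 15). Hence there is a unique causal law, and $\hat Q_n(\theta)$ converges to its moment $\bar Q(\theta)$. With $X_t$ the causal solution, define

$$\lambda(\theta)=\inf_n\frac1nE\log\|D\phi_n^\theta(X_0)\|,\qquad
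\Lambda(\theta)=\inf_n\frac1nE\log\sup_{|y|\le R_0}\|D\phi_n^\theta(y)\| .$$

The first is the usual Lyapunov exponent. The second uses the worst initial state, chosen after the shocks are seen. By Lemma A.3 it is the largest exponent of any stationary solution, so it does not depend on the choice of $\rho$ and $b$.

**ASSUMPTION 4 (Free Coefficients):** *For almost every $\gamma$ there is $c$ with*

$$\int\big|\log|\det Dm(y,\gamma)|\big|\,(1+|y|)^{-c}\,dy<\infty. \tag{3.2}$$

*In addition, one of the following holds.*

*(a) $d=1$, $\xi_t=\alpha+\sigma e_t$, $\beta=(\alpha,\sigma)$, $\sigma>0$, and $m(\cdot,\gamma)$ is nonaffine for almost every $\gamma$.*

*(b) $e_t=(x_t,\epsilon_t)$ and $\xi_t=\alpha(\gamma)+Bx_t+\Sigma(\gamma)\epsilon_t$, where $\Sigma(\gamma)$ is nonsingular, $\dim x_t>d$, and $\beta$ consists of the entries of $B$.*

**THEOREM 3.1:** *Suppose Assumption 3 holds.*

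*(i) If $\Lambda(\theta_0)\le0$, every simulated moment is stochastically equicontinuous at $\theta_0$. If $\Lambda\le0$ on $\Theta$, then $\sup_\Theta|\hat Q_n-\bar Q|\to0$ almost surely for every moment function.*

*(ii) If Assumption 4 also holds, then for almost every $\theta_0$ with $\Lambda(\theta_0)>0$ some simulated moment, depending on the states alone, is not stochastically equicontinuous at $\theta_0$.*

The asymptotic unit circle condition of Duffie and Singleton requires a negative expected log Lipschitz constant for one step of the recursion. By Theorem 3.1, its many-step version with a weak inequality is sufficient, and under Assumption 4 it is also necessary outside a null set of parameters. I do not know whether the null set can be removed.

With additive shocks the one-step condition requires $m$ to be a contraction. The many-step condition can be much weaker.

**COROLLARY 3.2:** *Suppose Assumption 3 holds, and for each $\gamma$ there are $\rho'<1$ and balls of arbitrarily large radius on which $\|Dm\|\le\rho'$. If $\lambda<0$ on $\Theta$, every simulated moment converges uniformly, almost surely. If Assumption 4 holds and $\lambda>0$ on a set of positive measure, some simulated moment fails to converge uniformly in probability.*

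An example is the exponential autoregression, $m(y,\gamma)=(\gamma_1+\gamma_2e^{-y^2})y$ with $|\gamma_1|<1$ and free intercept and scale. It need be neither monotone nor contracting.

## 4. ESTIMATION EXAMPLES

Let $q$ now be a vector of moment functions, let $\hat\mu_n$ be the moments of the data, and let $\hat\theta_n$ be a measurable minimizer of $|\hat Q_n(\theta)-\hat\mu_n|$. Consistency does not need stochastic equicontinuity if identification extends to anticipating solutions.

**COROLLARY 4.1:** *Suppose Assumption 1 holds, and $\hat\mu_n$ and $\hat Q_n(\theta_0)$ converge in probability to $\mu_0$. If no stationary solution at any $\theta\ne\theta_0$ has $E[q]=\mu_0$, then $\hat\theta_n\to\theta_0$ in probability.*

Ordinary identification is not enough. Consider

$$Y_t=\alpha+2\cos^6(\pi Y_{t-1})+e_t,\qquad \alpha\in[0,4], \tag{4.1}$$

where $e_t$ is the sum of a standard normal variable and an independent uniform variable on $[-1/2,1/2]$. Take $q(y)=y+20\sin(2\pi y)$. This function is unbounded, and the next result is proved directly.

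**PROPOSITION 4.2:** *In model (4.1), for each $\alpha$ the sequence $(Y_t)_{t\ge2}$ is stationary and one-dependent, $\lambda=\log(3\pi/16)<0$, and $\hat Q_n(\alpha)\to\alpha+5/8$ almost surely. Suppose $\hat\mu_n\to\alpha_0+5/8$ in probability, with $\alpha_0\in[0,4]$. Then, with probability approaching one, the equation $\hat Q_n(\alpha)=\hat\mu_n$ has a root in every closed subinterval of $[0,4]$ of length $5/4$.*

An exact minimizer of the simulated criterion can therefore be inconsistent. The example also shows that the condition on large balls cannot be dropped from Corollary 3.2, since the proof shows that the average of $\sin(2\pi Y_t)$ does not converge uniformly.

## APPENDIX

Below, $C$ and $c$ denote positive constants that may change between uses.

**LEMMA A.1:** *Suppose Assumption 1 holds.*

*(i) There is a set of shock sequences of probability one on which the following is true. Let $n_j\to\infty$, $\theta_j\to\theta$, and $z_t^j=(\phi_t^{\theta_j}(y_j),e_t)$ with $\{y_j\}$ bounded. Then the measures $n_j^{-1}\sum_{t\le n_j}\delta_{(z_t^j,z_{t+1}^j,\dots)}$ have a subsequence converging weakly to the law of a stationary solution at $\theta$.*

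*(ii) Every stationary solution satisfies $|X_t|\le R_t$. The extremes $Q^\pm$ are attained, $Q^+$ is upper semicontinuous, and $Q^-$ is lower semicontinuous.*

PROOF: By the ergodic theorem, almost surely $n^{-1}\sum_{t\le n}R_t\to E[R_0]$ and the empirical laws of $(e_t,e_{t+1},\dots)$ converge weakly to the product law. Since $|\phi_t^\theta(y)|\le\rho^t|y|+R_t$, the measures in (i) are then tight. Any limit is shift invariant and has i.i.d. shocks. Under it, $\min\{1,|X_1-H(X_0,e_1,\theta)|\}$ has mean zero, because $H(\cdot,\cdot,\theta_j)\to H(\cdot,\cdot,\theta)$ uniformly on compact sets. Its two-sided extension is therefore a stationary solution.

For (ii), let $s\to\infty$ in $|X_t|\le\rho^s|X_{t-s}|+R_t$. The laws of all solutions thus form a tight family. By the argument just given, a weak limit of solutions at $\theta_j\to\theta$ is a solution at $\theta$. The remaining claims follow. *Q.E.D.*

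PROOF OF THEOREM 2.1: The first assertion follows from Lemma A.1(i). If $Q^+(\theta_0)=Q^-(\theta_0)$, it implies that almost surely

$$\lim_{\delta\downarrow0}\limsup_n\sup_{|\theta-\theta_0|<\delta}|\hat Q_n(\theta)-\hat Q_n(\theta_0)|=0,$$

and Fatou's lemma gives stochastic equicontinuity. If $Q^+=Q^-$ everywhere, this function is continuous. A failure of uniform convergence would then, by compactness of $\Theta$, contradict the first assertion. *Q.E.D.*

The next lemma is a second moment argument of the kind used for projections by Kaufman (1968).

**LEMMA A.2:** *Fix $\gamma$ and $R$ as in Assumption 2. Let $F$ be a compact set of values of $\beta$ with measure at least $\eta$, and let $a(\cdot)$ and $w(\cdot)$ be continuous on $F$ and bounded in norm by $R$. Then*

$$\Pr\big(\phi_r^{(\beta,\gamma)}(a(\beta))=w(\beta)\text{ for some }\beta\in F\big)\ge c^2\eta^2\Big/\iint K .$$

PROOF: Let $T_\varepsilon=\int_F1\{\mathcal E_\varepsilon(\beta,a(\beta),w(\beta))\}\,d\beta$. Then $E[T_\varepsilon]\ge c\eta\varepsilon^d$ and $E[T_\varepsilon^2]\le\varepsilon^{2d}\iint K$. By the Cauchy–Schwarz inequality, $\Pr(T_\varepsilon>0)$ obeys the stated bound. So does the probability that $\min_F|\phi_r^{(\beta,\gamma)}(a(\beta))-w(\beta)|\le\varepsilon$. Let $\varepsilon\downarrow0$. *Q.E.D.*

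PROOF OF THEOREM 2.2: Two measurability facts will be used. The projection of a Borel subset of a product of Polish spaces is universally measurable, and the subset has a universally measurable selection over its projection (Kechris (1995, Theorems 18.1 and 21.10)).

For (i), fix $\gamma$ such that Assumption 2 applies and the section $A_\gamma$ has positive measure, say $2\eta$. Let $G$ be the Borel set of triples $(\beta,y,\omega)$ for which the averages of $q$, along the path started at $y$ with shocks $\omega=(e_1,e_2,\dots)$, converge to $Q^+(\beta,\gamma)$.

Fix $\beta$ and take a solution attaining $Q^+(\beta,\gamma)$. By the ergodic theorem its averages converge to a random variable with mean $Q^+(\beta,\gamma)$. By Lemma A.1(i) this variable is at most $Q^+(\beta,\gamma)$, so it equals that value almost surely. Hence for almost every $\omega$ there is $y$ with $(\beta,y,\omega)\in G$. By Fubini's theorem, $R$ can be chosen so large that, with probability at least $1/2$, the set

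$$\{\beta\in A_\gamma:(\beta,y,\omega)\in G\text{ for some }|y|\le R\}$$

has measure greater than $\eta$. Call such $\omega$ favorable. For each favorable $\omega$, selection and Lusin's theorem give a compact $F\subset A_\gamma$ of measure at least $\eta$ and a continuous $w(\cdot)$ on $F$, with $|w(\beta)|\le R$ and $(\beta,w(\beta),\omega)\in G$. Enlarge $R$ so that also $\Pr(|y_0|+R_0\le R)>0$.

Let $\mathcal G$ be the event that $\hat Q_n(\beta,\gamma)\to Q^+(\beta,\gamma)$ for some $\beta\in A_\gamma$. Fix $t$, and condition on all shocks except $e_{t+1},\dots,e_{t+r}$. Suppose that $a(\beta)=Y_t(\beta,\gamma)$ is bounded by $R$ and that $(e_{t+r+1},e_{t+r+2},\dots)$ is favorable. By Lemma A.2, with conditional probability at least $c_0=c^2\eta^2/\iint K$ we have $Y_{t+r}(\beta,\gamma)=w(\beta)$ for some $\beta\in F$. In that case $\mathcal G$ occurs. Integrating over the later shocks gives

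$$\Pr(\mathcal G\mid e_1,\dots,e_t)\ge(c_0/2)\,1\Big\{\sup_\beta|Y_t(\beta,\gamma)|\le R\Big\}.$$

The indicator equals one infinitely often, by the ergodic theorem for $R_t$. The left side converges almost surely to the indicator of $\mathcal G$. Therefore $\Pr(\mathcal G)=1$.

For (ii), consider the countably many sets $\{\theta\in\Theta\cap U:Q^+(\theta)>v\}$, where $v$ is rational and $U$ is an open ball with rational center and radius. Let $\mathcal N$ be the union of those that are null, and apply (i) to all the others. If $\theta_0\notin\mathcal N$, $\theta_0\in U$, and $v<Q^+(\theta_0)$, the corresponding set is not null, so $\liminf_n\sup_{\Theta\cap U}\hat Q_n\ge v$. This is the lower bound in (2.2), and Theorem 2.1 is the upper bound. Repeat the argument for $-q$, enlarging $\mathcal N$.

The equivalence in (iii) follows from (ii) and Theorem 2.1. Finally, a nonrandom uniform limit in probability of the continuous functions $\hat Q_n$ is continuous. Uniform convergence therefore implies stochastic equicontinuity at every point. *Q.E.D.*

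In the next three lemmas Assumption 3 holds, and $\theta$ is fixed and suppressed. Let $L\ge1$ bound $\|Dm\|$, and put $L_n=\sup_{|y|\le R_0}\|D\phi_n(y)\|$. The balls of radius $R_t$ are mapped into one another, so the subadditive ergodic theorem gives $n^{-1}\log L_n\to\Lambda$ almost surely. The *exponent* of a stationary solution is

$$\inf_NN^{-1}E\log\|Dm(X_{N-1})\cdots Dm(X_0)\|.$$

**LEMMA A.3:** *The largest exponent of a stationary solution is $\Lambda$.*

PROOF: No exponent exceeds $\Lambda$, because $|X_0|\le R_0$. Conversely, fix a typical shock sequence. For each $n$ take a path $(y_t)$ whose initial state attains $L_n$. Split its derivative into blocks of length $N$ in each of the $N$ possible alignments and add the resulting inequalities:

$$N\log L_n\le\sum_{t=1}^{n-N}\log\|Dm(y_{t+N-1})\cdots Dm(y_t)\|+2N^2\log L .$$

Take a limit of the empirical laws by Lemma A.1. The summand is upper semicontinuous and bounded above. Hence the limiting solution satisfies $N\Lambda\le E\log\|Dm(X_{N-1})\cdots Dm(X_0)\|$ for every $N$. *Q.E.D.*

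**LEMMA A.4:** *If $\Lambda\le0$, every stationary solution is causal.*

PROOF: Let $q=g(z_t,\dots,z_{t+\ell-1})h(e_{t+\ell})$, where $g$ and $h$ are Lipschitz and bounded by one, and $E[h(e_t)]=0$. Along a path with a nonrandom initial state these terms are martingale differences. By Azuma's inequality, their average exceeds $\eta$ in absolute value with probability at most $2\exp(-n\eta^2/2)$. Choose $0<\varepsilon<\eta^2/(4d)$. With probability approaching one, the average is then at most $\eta$ in absolute value for every initial state in the grid $\exp(-2\varepsilon n)\mathbb Z^d\cap\{|y|\le n\}$.

Take any stationary solution, and round the coordinates of $X_0$ toward zero to this grid. The rounded point has norm at most $R_0$. With probability approaching one, $R_0\le n$ and $\max_{t\le n+\ell}L_t\le\exp(\varepsilon n)$. The two paths then differ by at most $\sqrt d\exp(-\varepsilon n)$ through time $n+\ell$. Taking expectations of the solution's averages gives $|E[q]|\le\eta$. Thus $E[q]=0$ for all such $g$, $h$, and $\ell$, which is causality. *Q.E.D.*

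The first step of the next proof follows Furstenberg and Kifer (1983). The use of small curves that regrow is related to Mañé (1979).

**LEMMA A.5:** *If (3.2) holds and $\Lambda>0$, there are two stationary solutions whose state processes have different laws.*

PROOF: Suppose that all state processes have the causal law. Then $\lambda=\Lambda>0$ by Lemma A.3. Work with $u_t=m(Y_t)$, so that $Y_t=u_{t-1}+\xi_t$. Let $\psi_n$ be the map from $u_0$ to $u_n$, with derivative $A_n=Dm(Y_n)\cdots Dm(Y_1)$. Let $\nu$ be the causal law of $u_t$. By Lemma A.1, applied from time one, for each closed set $\Gamma$,

$$\limsup_n\sup_{|u_0|\le1}\frac1n\sum_{t=1}^n1\{u_t\in\Gamma\}\le\nu(\Gamma)\quad\text{almost surely}. \tag{A.1}$$

We construct paths that violate this inequality.

The density $f$ of $\xi_t$ is continuous and positive, and it decreases faster than any power. Put $\kappa(y)=\log^+\|Dm(y)^{-1}\|$. By Cramer's rule and (3.2),

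$$\int\kappa(y)(1+|y|)^{-c}\,dy<\infty. \tag{A.2}$$

Write $E_u$ for expectation when $u_0=u$. Since $(1+|y|)^cf(y-u)\le C(1+|u|)^c$, the drift condition gives

$$\sup_{t\ge1}E_u[\kappa(Y_t)]\le C(1+|u|)^c. \tag{A.3}$$

*Step 1: Reduction to growth in every direction.* Call a subspace invariant if every $Dm(y)$ maps it into itself. Let $V$ be maximal among invariant subspaces on which the causal exponent is at most zero, allowing $V=\{0\}$. It is proper because $\lambda>0$.

Let $P$ be the orthogonal projection on $V^\perp$. Invariance gives $Pm(y)=Pm(Py)$, so $PY_t$ follows a model of the same form. It inherits the drift condition, the derivative bounds, the properties of $f$, and (A.1). It also inherits (A.2), by Fubini's theorem, since its inverse derivative is a diagonal block of $Dm^{-1}$.

In the projected model, let $W$ be the subspace of vectors $v$ with $\limsup_n n^{-1}\log|A_nv|\le0$ almost surely. This subspace is the same for all laws of $Y_1$ equivalent to Lebesgue measure. These include the stationary law and the law given any $u_0$. Conditioning on $Y_1$ shows that $Dm(y)W\subset W$ for almost every $y$, and hence for every $y$.

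Thus $V\oplus W$ is invariant in the original model, where the matrices are block triangular. Its exponent is at most zero. Indeed, multiplying the off-diagonal block by a positive constant is a change of basis, which preserves the exponent. Letting that constant tend to zero, and then $N\to\infty$, in $N^{-1}E\log\|A_N\|$ bounds the exponent by the larger of those of the diagonal blocks. Maximality of $V$ now gives $W=\{0\}$. From here on work in the projected model, keeping the same notation.

*Step 2: Mean growth of vectors.* Let $v_t=A_tv_0/|A_tv_0|$, with $|v_0|=1$. By dominated convergence and (A.2), $(u_t,v_t)$ is a Feller chain, and

$$l(u,v)=\int\log|Dm(y)v|\,f(y-u)\,dy$$

is continuous with polynomial growth. The invariant laws of this chain have first marginal $\nu$ and form a nonempty compact convex set. The minimum $\lambda_*$ of the integral of $l$ over them is attained at an ergodic law. By the ergodic theorem, $n^{-1}\log|A_nv|\to\lambda_*$ almost surely for some initial $(u,v)$. Since $W=\{0\}$, we have $\lambda_*>0$.

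Define $a_N(R)=\inf\{E_u\log|A_Nv|:|u|\le R,\ |v|=1\}$, and note that $E_u\log|A_Nv|=\sum_{t<N}E_u[l(u_t,v_t)]$. For $|u|\le R$, the time-averaged laws of $(u_t,v_t)$ have bounded moments of every order, and their limit points are invariant. Hence $\liminf_Na_N(R)/N\ge\lambda_*$ for every $R$. Also $a_N(R)/N\ge-C(1+R)^c$ by (A.3).

With $C\ge1$ the constant in the drift condition, put $U_t=\sum_{j\ge0}\rho^j(C+|\xi_{t-j}|)$. This process is stationary and has all moments, and $|u_t|\le U_t$ whenever $|u_0|\le1$. By Fatou's lemma we may fix $N$ with $E[a_N(U_0)]\ge2$.

*Step 3: Mean growth of small curves.* Let $C_N$ be a constant such that the first order Taylor remainder of $\psi_N$ is at most $C_N|u'-u|^2$. Take $\delta>0$ with $2C_N\delta\le1$. Consider a nonrandom continuous curve of diameter $\Delta\in(0,\delta]$, and choose points $u$ and $u+\Delta v$ on it with $|v|=1$. Evaluate $A_N$ at $u$, and let $s=\min\{1,\|A_N^{-1}\|^{-1}\}$.

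If $s\ge2C_N\delta$, these two points show that the image of the curve under $\psi_N$ has diameter at least $\Delta|A_Nv|/2$. In any case the curve contains a point at distance $\Delta s$ from $u$, so the image has diameter at least $\Delta s^2/2$. The increase $g$ in log diameter therefore satisfies

$$g\ge\log|A_Nv|-\log2-1\{s<2C_N\delta\}\,\big(N\log L+2\log(1/s)\big).$$

Let $h_\delta(R)$ be the supremum over $|u|\le R$ of the expectation of the last product. We have $\log(1/s)\le\sum_{t\le N}\kappa(Y_t)$. This sum is integrable when $Y_1$ is given the dominating density $\sup_{|u|\le R}f(y-u)$. Thus $h_\delta(R)\to0$ as $\delta\to0$. By (A.3), $h_\delta(R)\le C(1+R)^c$ uniformly in $\delta$. Fix $\delta$ so small that

$$E[a_N(U_0)-\log2-h_\delta(U_0)]\ge1. \tag{A.4}$$

*Step 4: Selection of paths.* Let $0<\tau<\delta$. Take a grid of coordinate hyperplanes with spacing $\delta/\sqrt d$, and let $\Gamma$ be its closed $\tau$-neighborhood. By averaging over translations, the grid can be placed so that

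$$\nu(\Gamma)\le2d^{3/2}\tau/\delta. \tag{A.5}$$

Every curve of diameter at least $\delta$ meets the grid. It therefore has a subcurve of diameter exactly $\tau$ contained in $\Gamma$.

Start with a segment of length $\tau$ in the unit ball, and run the recursion in blocks of $N$ periods. Whenever the image has diameter at least $\delta$ at the end of a block, replace it by such a subcurve. Each curve is the image of a subinterval of the initial segment, so these choices can be made measurably from past shocks.

Let $\Delta_j$ be the diameter at the start of block $j$, let $g_j$ be the increase in log diameter during that block, and let $I_j$ indicate a replacement at its end. Then $\Delta_0=\tau$, $\Delta_j\le\delta$, and

$$\log\Delta_{j+1}\ge\log\Delta_j+g_j-I_j\log(L^N\delta/\tau).$$

The shocks in a block are independent of the curve at its start. Step 3 and (A.4) therefore give $E[g_j]\ge1$. Summing over $J$ blocks,

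$$E\sum_{j<J}I_j\ge\frac{J-\log(\delta/\tau)}{\log(L^N\delta/\tau)} .$$

Any point of the final subinterval starts a path that lies in $\Gamma$ at every replacement. Hence (A.1) and Fatou's lemma imply

$$\nu(\Gamma)\ge\frac1{N\log(L^N\delta/\tau)}.$$

For small $\tau$ this contradicts (A.5). *Q.E.D.*

**LEMMA A.6:** *Assumptions 3 and 4 imply Assumption 2.*

PROOF: Fix $\gamma$ and $R$. Tildes refer to the second of the two paths.

In case (a), take $r=4$ and write $y_i=\phi_i^\theta(a)$. Since $m$ is nonaffine, there is a compact interval $J$ on which neither $m'$ nor $m''$ vanishes. Choose a closed box with nonempty interior in $J^3$ on which

$$\big|(y_3-m(y_2))-(y_2-m(y_1))\big|\ge c .$$

Let $\mathcal E_\varepsilon$ be the event that $(y_1,y_2,y_3)$ lies in this box and $|y_4-w|\le\varepsilon$. On it the four shocks lie in a fixed cube and $|e_3-e_2|\ge c$. Positivity of the density gives $\Pr(\mathcal E_\varepsilon)\ge c\varepsilon$.

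Put $F(e_1,e_2,e_3)=(w-\alpha-m(y_3))/\sigma$. On $\mathcal E_\varepsilon\cap\tilde{\mathcal E}_\varepsilon$ we have $|e_4-F|\le C\varepsilon$ and $|F-\tilde F|\le C\varepsilon$. Moreover,

$$\nabla F=-\big(m'(y_3)m'(y_2)m'(y_1),\ m'(y_3)m'(y_2),\ m'(y_3)\big).$$

As a function of $(y_1,y_2,y_3)\in J^3$, this has a Lipschitz inverse.

Let $u=\alpha+m(a)$ and $\Delta=|u-\tilde u|+|\alpha-\tilde\alpha|+|\sigma-\tilde\sigma|$. For $i=2,3$,

$$(\alpha-\tilde\alpha)+(\sigma-\tilde\sigma)e_i=y_i-\tilde y_i-m(y_{i-1})+m(\tilde y_{i-1}).$$

Also $y_1=u+\sigma e_1$. When both paths lie in the box, these equations and $|e_3-e_2|\ge c$ give $\Delta\le C\sum_{i\le3}|y_i-\tilde y_i|$. Hence $|\nabla(F-\tilde F)|\ge c\Delta$ there.

Throughout the cube, $\|\nabla^2(F-\tilde F)\|\le C\Delta$, because $\nabla^2F$ is continuously differentiable in $(u,\alpha,\sigma)$ and does not involve $w$. Divide the cube of $(e_1,e_2,e_3)$ into a fixed number of sufficiently small cubes. On each one containing a point where both paths lie in the box, some partial derivative of $F-\tilde F$ has absolute value at least $c\Delta$ throughout. The part of that cube where $|F-\tilde F|\le C\varepsilon$ thus has volume at most $C\varepsilon/\Delta$. It follows that

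$$\Pr(\mathcal E_\varepsilon\cap\tilde{\mathcal E}_\varepsilon)\le C\varepsilon^2/|\beta-\tilde\beta| .$$

This bound is integrable because $\beta$ has two components.

In case (b), take $r=1$ and $\mathcal E_\varepsilon=\{|\phi_1^\theta(a)-w|\le\varepsilon\}$. The lower bound again follows from positivity of the density. Apart from a constant, $(\xi_1,\tilde\xi_1-\xi_1)=Me_1$, where

$$M=\begin{pmatrix}B&\Sigma\\ \tilde B-B&0\end{pmatrix}.$$

Integrals of the shock density over affine subspaces are uniformly bounded. The density of $Me_1$ is therefore at most $C\det(MM')^{-1/2}$. By the Cauchy–Binet formula we may take

$$K=C\det\big((\tilde B-B)(\tilde B-B)'\big)^{-1/2}.$$

The square root of this determinant is the product of the distances of the rows of $\tilde B-B$ from the spans of the preceding rows. Each span has codimension at least two, since $\dim x_t>d$. Integrating over the rows in reverse order gives $\iint K<\infty$. *Q.E.D.*

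PROOF OF THEOREM 3.1: If $\Lambda(\theta)\le0$, Lemma A.4 and uniqueness of the causal law give $Q^+(\theta)=Q^-(\theta)=\bar Q(\theta)$. Part (i) follows from Theorem 2.1.

For (ii), choose countably many moment functions of the states that determine the law of a stationary state process. By Lemma A.6, Theorem 2.2 applies to each. Discard their null sets, and the parameters at which (3.2) fails. At any remaining $\theta_0$ with $\Lambda(\theta_0)>0$, Lemma A.5 shows that one of these functions has $Q^+(\theta_0)>Q^-(\theta_0)$. Apply Theorem 2.2(iii). *Q.E.D.*

PROOF OF COROLLARY 3.2: The second assertion follows from $\Lambda\ge\lambda$ and Theorem 3.1(ii). The first uses the synchronization argument of Flandoli, Gess, and Scheutzow (2017).

Fix $\theta$, and let $X_t$ be the causal solution. Let $C_N$ bound the second derivative of $\phi_N$. Since $\lambda<0$, there are $N$ and $\delta>0$ with $E\log(\|D\phi_N(X_0)\|+C_N\delta)<0$. The products $\Pi_j$ of these factors over $j$ successive blocks tend to zero almost surely, where $\Pi_0=1$. Hence the images of the ball of radius $\delta/\sup_j\Pi_j$ about $X_0$ have diameters tending to zero. Since $X_0$ is independent of future shocks, some nonrandom open ball $O$ has this property with positive probability.

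Any closed ball can be mapped into $O$ by a finite sequence of shocks. To do so, repeatedly translate its image into a ball on which $\|Dm\|\le\rho'$, and when it is small enough translate it into $O$. The shock sequences of this length that map the ball into $O$ form an open set, and so have positive probability.

Thus the diameter of $\phi_t(\{|y|\le R_0\})$ tends to zero with positive probability. This event occurs whenever it occurs for the shifted shocks, so by ergodicity it has probability one. Every stationary solution then satisfies $|X_t-\phi_t(0)|\to0$, and all solutions have the same law. Apply Theorem 2.1. *Q.E.D.*

PROOF OF COROLLARY 4.1: Every subsequence has a further subsequence along which $\hat\mu_n$ and $\hat Q_n(\theta_0)$ converge almost surely. Along it, $\hat Q_n(\hat\theta_n)\to\mu_0$. By Lemma A.1, at each limit point of $\hat\theta_n$ there is a stationary solution with $E[q]=\mu_0$. That limit point must be $\theta_0$. *Q.E.D.*

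PROOF OF PROPOSITION 4.2: Let $m(y)=2\cos^6(\pi y)$, which has period one. Given the past, $Y_t$ is uniform modulo one. This gives stationarity and one-dependence. The values of the mean and the exponent follow from

$$\int_0^1m(y)\,dy=5/8,\qquad\int_0^1\log|m'(y)|\,dy=\log(12\pi)-6\log2 .$$

Let $I=[1/12,1/3]$. On $I$ we have $\sin(2\pi y)\ge1/2$, and $m(1/12)-m(1/3)>3/2$. Every closed interval of length $5/4$ contains an integer translate of $I$.

Fix any shocks and any parameter interval of length $5/4$. It has a subinterval $J_1$ of length $1/4$ that $Y_1(\cdot)$ maps onto an integer translate of $I$. Suppose $Y_t(\cdot)$ maps a compact interval $J_t\subset J_1$ onto such a translate. Then $Y_{t+1}(J_t)$ is an interval of length at least $3/2-1/4=5/4$. So some compact subinterval $J_{t+1}\subset J_t$ is mapped by $Y_{t+1}(\cdot)$ onto an integer translate of $I$.

A point $\alpha_+\in\bigcap_tJ_t$ has $Y_t(\alpha_+)\in I+\mathbb Z$ for all $t\ge1$. The same argument with $-I$ gives $\alpha_-$. Since $0\le Y_t-e_t\le6$,

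$$\hat Q_n(\alpha_+)\ge10+\bar e_n,\qquad\hat Q_n(\alpha_-)\le-4+\bar e_n,$$

where $\bar e_n$ is the average shock. With probability approaching one, $\hat\mu_n$ lies between these two bounds, which do not depend on the parameter interval. Continuity of $\hat Q_n$ then gives a root between $\alpha_-$ and $\alpha_+$. *Q.E.D.*

## REFERENCES

CAO, Y. (2006): "On Growth Rates of Sub-additive Functions for Semi-flows: Determined and Random Cases," *Journal of Differential Equations*, 231, 1–17.

CRAUEL, H. (1993): "Non-Markovian Invariant Measures Are Hyperbolic," *Stochastic Processes and Their Applications*, 45, 13–28.

DUFFIE, D., AND K. J. SINGLETON (1993): "Simulated Moments Estimation of Markov Models of Asset Prices," *Econometrica*, 61, 929–952.

FLANDOLI, F., B. GESS, AND M. SCHEUTZOW (2017): "Synchronization by Noise," *Probability Theory and Related Fields*, 168, 511–556.

FORNERON, J.-J. (2023): "A Sieve-SMM Estimator for Dynamic Models," *Econometrica*, 91, 943–977.

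FURSTENBERG, H., AND Y. KIFER (1983): "Random Matrix Products and Measures on Projective Spaces," *Israel Journal of Mathematics*, 46, 12–32.

GORODETSKI, A., AND V. KLEPTSYN (2021): "Parametric Furstenberg Theorem on Random Products of SL(2,ℝ) Matrices," *Advances in Mathematics*, 378, 107522.

KAUFMAN, R. (1968): "On Hausdorff Dimension of Projections," *Mathematika*, 15, 153–155.

KECHRIS, A. S. (1995): *Classical Descriptive Set Theory*. New York: Springer.

LEDRAPPIER, F. (1986): "Positivity of the Exponent for Stationary Sequences of Matrices," in *Lyapunov Exponents*, Lecture Notes in Mathematics 1186. Berlin: Springer, 56–73.

MAÑÉ, R. (1979): "Expansive Homeomorphisms and Topological Dimension," *Transactions of the American Mathematical Society*, 252, 313–319.

MEYN, S. P., AND R. L. TWEEDIE (1993): *Markov Chains and Stochastic Stability*. London: Springer.

NEWEY, W. K. (1991): "Uniform Convergence in Probability and Stochastic Equicontinuity," *Econometrica*, 59, 1161–1167.

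SANTOS, M. S. (2010): "Consistency Properties of a Simulation-Based Estimator for Dynamic Processes," *Annals of Applied Probability*, 20, 196–213.

STURMAN, R., AND J. STARK (2000): "Semi-uniform Ergodic Theorems and Applications to Forced Systems," *Nonlinearity*, 13, 113–143.
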